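# AXIOM UNDER SHUFFLING: WHICH DATA ORDERS CAN ACTIVATION-CONDITIONED MOMENTUM TOLERATE?

Claude

*Autonomous unpublished manuscript*

## Abstract

AXIOM erases its momentum along each incoming activation, so the total effect of a gradient depends on which samples follow it. We ask which sampling schemes such an optimizer tolerates, and answer for logistic regression on non-separable unit-norm data.

For Markov sampling we prove a complete dichotomy. If the chain is independent sampling up to a uniform tendency to repeat, AXIOM converges to the minimizer. Every other irreducible chain admits a two-dimensional problem on which the loss grows linearly at every constant learning rate.

Random reshuffling also fails. On six distinct points in $\mathbb R^3$, it sends the loss to infinity at all small learning rates, although sampling with replacement converges. The failure persists with mini-batches and with Adam's second moment.

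Finally, we determine how far from separable $n$ samples must be to exclude divergence. The threshold has order $n^{-2}$ for reshuffling, $n^{-1/2}$ for a single shuffle (in fixed dimension, up to a logarithm), and $1$ for the worst fixed order.

## 1 Introduction

Under classical momentum, each gradient eventually moves the weights by a fixed multiple of itself. The data order then affects only terms that vanish with the learning rate.

AXIOM (Anonymous, 2027) gives up this property, because later activations multiply a stored gradient by non-commuting contractions. Its authors prove that the unforced memory is exponentially stable for *every* activation sequence. That controls the size of the momentum but leaves its direction open. Hence our question: *for which ways of ordering the data does activation-conditioned momentum still minimize a convex loss?*

Our contributions are:

- We classify the Markov samplers under which AXIOM always converges, for every value of its hyperparameters (Theorem 1).
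- We show that random reshuffling can cause divergence that no reduction of the learning rate prevents (Theorem 2).
- We find the scale of non-separability at which the standard shuffling schemes become safe (Theorem 3).

## 2 Related Work

**Activation-Conditioned Momentum.** The convergence analysis of Anonymous (2027) assumes conditionally unbiased gradients. Hong & Qu (2026) propose AK-Momentum, which agrees with AXIOM up to scale for unit keys and a delta step smaller than the decay. They identify its mean as a preconditioned gradient, by a calculation that treats successive keys as independent. We determine how far independence can be relaxed among Markov samplers.

**Kaczmarz-Type Momentum.** With one sample per step, SPRING (Goldshlager et al., 2024) is the same recursion. Goldshlager et al. (2025) relate it to accelerated sketch-and-project methods. Wang & Liu (2026) prove convergence up to sampling error for independent samples and decay below one, and give divergent examples at decay one. Our divergence occurs at every decay in $(0,1)$, with bounded momentum.

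**Dependent Sampling.** Classical momentum converges under reshuffling (Qiu et al., 2024), and SGD converges under Markov sampling (Even, 2023). Adam can fail (Reddi et al., 2018), but under reshuffling it approaches a neighborhood of stationarity when $\beta_2$ is large (Zhang et al., 2022). Our examples hold in that large-$\beta_2$ regime.

**Shuffling and Separability.** The closest phenomenon is due to Wu et al. (2023). Shuffling with batch normalization distorts the data, and a change in separability can then cause divergence. We share that idea. Their classification results concern optima of distorted risks, and their explicit example fails under a single shuffle but not under reshuffling. Here the distortion arises inside the optimizer, and we prove divergence of the iterates.

## 3 Data Order and Activation-Conditioned Momentum

### 3.1 Setting

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, with labels absorbed as signs. Put
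$$f_j(w)=\log(1+e^{-\langle x_j,w\rangle}),\qquad h_j(w)=\frac1{1+e^{\langle x_j,w\rangle}},\qquad P_j=I-qx_jx_j^\top .$$
With the sign of the momentum reversed, AXIOM reads
$$m_t=\rho P_{i_t}m_{t-1}+q\,h_{i_t}(w_{t-1})\,x_{i_t},\qquad m_0=0. \tag{1}$$
In the original notation, $\rho=1/(\gamma\eta)$ and $q=2/(\gamma+2)$, and this pair ranges over all of $(0,1)^2$. We always have $\|m_t\|\le q/(1-\rho)$.

The *plain step* is $w_t=w_{t-1}+\lambda_tm_t$, as in the original convergence analysis. The *Adam step* is $w_t=w_{t-1}+\lambda_tm_t/(\sqrt{\hat v_t}+\epsilon)$, as in the original algorithm. Here $\hat v_t$ is Adam's bias-corrected second moment with coefficient $\beta_2$. A *schedule* is a deterministic nonincreasing sequence $\lambda_t>0$ with $\Lambda_T=\sum_{t\le T}\lambda_t\to\infty$.

A *sampler* is a process $i_t=i(\sigma_t)$, where $\sigma_t$ is a finite irreducible Markov chain and each index $j$ has stationary frequency $\pi_j>0$. We consider three kinds:

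- A *Markov sampler* has $\sigma_t=i_t$. Fixed cyclic orders are examples.
- *Random reshuffling* draws a fresh uniform permutation each epoch. Its state is the permutation and the position.
- *Single shuffling* draws one uniform permutation and uses it as a fixed order.

The objective is $f=\sum_j\pi_jf_j$. We measure non-separability by the *overlap*
$$\mu=\min_{\|w\|=1}\sum_j\pi_j\max\{0,-\langle x_j,w\rangle\}\in[0,1].$$
Then $f(w)\ge\mu\|w\|$, and $f$ has a unique minimizer when $\mu>0$.

AXIOM *escapes* if, from every $w_0$, almost surely $\liminf_T f(w_T)/\Lambda_T>0$. Up to a constant, bounded momentum permits no faster growth. It *escapes at small steps* if there are $\lambda^*>0$ and $\beta^*<1$ such that:

- the plain step escapes whenever $\lim\lambda_t\le\lambda^*$;
- the Adam step escapes whenever $\epsilon>0$, $\beta^*\le\beta_2<1$ and $\lim\lambda_t\le\epsilon\lambda^*$.

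Both conditions on the learning rate admit every vanishing schedule.

### 3.2 The Response of a Sample

The *response* of sample $j$ is the mean total displacement produced by writing $x_j$ into memory. Together with the resulting drift, it is
$$y_j=\sum_{k\ge0}\rho^k\,\mathbb E\big[P_{i_k}\cdots P_{i_1}\mid i_0=j\big]x_j,\qquad F(w)=q\sum_j\pi_jh_j(w)\,y_j, \tag{2}$$
with expectations taken in stationarity. Independent sampling gives $y_j=B_0x_j$, where
$$\bar P=\sum_j\pi_jP_j,\qquad B_0=(I-\rho\bar P)^{-1}\succeq I.$$
This is the preconditioner of Hong & Qu (2026).

For dependent samples, $x_j\mapsto y_j$ need not be linear. The $y_j$ can lie in an open halfspace although the $x_j$ surround the origin. Since every $h_j$ is positive, the weights then drift in one direction forever.

### 3.3 Convergence and Divergence

**Theorem 1 (Markov Dichotomy; proof in Appendix B).** *Fix $\rho,q\in(0,1)$ and a Markov sampler with transition matrix $p$.*

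*(a) Suppose $p=\theta I+(1-\theta)\mathbf 1\pi^\top$ for some real $\theta$. On every data set with $\mu>0$, the plain step with any square-summable schedule converges almost surely to the minimizer of $f$.*

*(b) Otherwise, there is a data set in $\mathbb R^2$ with $\mu>0$ on which AXIOM escapes at small steps, and on which the plain step escapes for every schedule.*

**Theorem 2 (Divergence under Reshuffling; proof in Appendix C).** *Let $6\mid n$, and suppose that $n\ge n_0(\rho,q)$ or $q\le q_0(\rho,n)$. There is a data set in $\mathbb R^3$, with six distinct points and $\mu>0$, on which AXIOM with random reshuffling escapes at small steps.*

**Theorem 3 (Critical Overlap; proof in Appendices C and D).** *Use the plain step with a square-summable schedule. There are $c,C>0$, depending only on $\rho$ and $q$, such that the following hold for all large $n$ divisible by $12$.*

*(a) Under random reshuffling, $\mu\ge Cn^{-2}$ implies almost surely bounded iterates, in every dimension. AXIOM escapes on some data set in $\mathbb R^3$ with $\mu\ge cn^{-2}$.*

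*(b) Under single shuffling, $\mu\ge C\sqrt{d\log n/n}$ implies bounded iterates with probability at least $1-1/n$. On some data set in $\mathbb R^2$ with $\mu\ge cn^{-1/2}$, AXIOM escapes for at least one third of all permutations.*

*(c) For some fixed order, AXIOM escapes on a data set in $\mathbb R^2$ with $\mu\ge c$.*

## 4 An Antiprism: A Testbed for Reshuffling

Let $u_0,u_1,u_2\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. The data set of Theorem 2 has $n/6$ copies of each of
$$\text{upper: }\ (u_l,\,1)/\sqrt2,\qquad\qquad \text{lower: }\ (-u_l\cos\delta,\,-\sin\delta). \tag{3}$$
At $\delta=0$ the lower points are horizontal, and under independent sampling so are their responses. Under reshuffling their responses have height
$$\langle e_3,y_j\rangle=\frac{\rho^3q^3}{32\,(1-\rho+3\rho q/8)^3\,(1-\rho+\rho q/4)}\cdot\frac1{n^2}+O(n^{-3}). \tag{4}$$
A sufficiently small tilt $\delta>0$ therefore makes the data surround the origin while all responses still point upward.

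The term (4) arises because an epoch never contains the interleaved pattern $j,k,j,k$. Simpler coincidence patterns contribute no height. This distinction between crossing and non-crossing patterns is familiar from free probability (Nica & Speicher, 2006).

## 5 Results and Discussion

| Sampler | Escape occurs at overlap | Iterates are bounded at overlap |
|---|---|---|
| Independent | never | any $\mu>0$ |
| Random reshuffling | $cn^{-2}$ | $\mu\ge Cn^{-2}$ |
| Single shuffling | $cn^{-1/2}$ | $\mu\ge C\sqrt{d\log n/n}$ |
| Worst fixed order | $c$ | not claimed |

Three further points clarify the mechanism.

**First**, realizable least squares cannot reveal it. For that loss, put $\Delta_t=w_t-w^*$ and $z_t=\Delta_t+\rho m_t$. Then $m_t=P_{i_t}z_{t-1}-\Delta_{t-1}$. When $\lambda_t\le1-\rho$, both $\Delta_t$ and $z_t$ are convex combinations of $\Delta_{t-1}$ and $P_{i_t}z_{t-1}$. The iterates are thus bounded under every order.

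**Second**, averaging over mini-batches of any fixed size leaves the leading term of (4) unchanged (Appendix C.4).

**Third**, the failure can be repaired at the cost of an extra forward pass. Erase along an independently drawn activation, and write the current gradient as before. Then $y_j=B_0x_j$ for every sampler, and Lemma 4 gives convergence of the plain step.

## 6 Limitations

We treat one linear layer, unit-norm activations and fixed $\rho,q$. The convergence and boundedness statements concern the plain step only. In fixed dimension, Theorem 3(b) has a gap of $\sqrt{\log n}$.

The reshuffling examples are nearly separable and escape slowly. Theorem 3(a) shows that near-separability is necessary for large $n$. We do not claim that the effect appears in published training runs.

## 7 Summary and Conclusions

For activation-conditioned momentum, the data order changes the limiting vector field itself. Among Markov samplers, only independent sampling with a uniform repetition bias is safe on all data. Reshuffling is not safe, but its failures are confined to overlap of order $n^{-2}$, far below the $n^{-1/2}$ of a single shuffle.

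## A From Responses to Trajectories

Throughout, $\xi_t$ denotes bounded martingale differences, $b_t$ a bounded sequence, and $r_t$ a term with $\|r_t\|\le C\|w_t-w_{t-1}\|$. Their bounds do not depend on the schedule, $\epsilon$ or $\beta_2$. We begin with the standard Poisson-equation decomposition (Benveniste et al., 1990).

**Lemma 1 (Averaging).** *Let $\phi(w,\sigma)$ be bounded and Lipschitz in $w$, with stationary mean $\bar\phi(w)$. Then*
$$\phi(w_{t-1},\sigma_t)=\bar\phi(w_{t-1})+\xi_t+b_{t-1}-b_t+r_t.$$

*Proof.* Let $\Pi$ be the transition operator. By irreducibility, $I-\Pi$ is invertible on mean-zero functions. So $\psi-\Pi\psi=\phi-\bar\phi$ has a solution that is bounded and Lipschitz in $w$. Take
$$b_t=\Pi\psi(w_t,\sigma_t),\qquad \xi_t=\psi(w_{t-1},\sigma_t)-b_{t-1},\qquad r_t=b_t-\Pi\psi(w_{t-1},\sigma_t).\qquad\square$$

**Lemma 2 (Momentum Decomposition).** *Let $R_\sigma=\sum_k\rho^k\,\mathbb E[P_{i_k}\cdots P_{i_1}\mid\sigma_0=\sigma]$. Then*
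$$m_t=q\,h_{i_t}(w_{t-1})R_{\sigma_t}x_{i_t}+\xi_t+b_{t-1}-b_t, \tag{5}$$
*and, with different $\xi_t$ and $b_t$,*
$$m_t=F(w_{t-1})+\xi_t+b_{t-1}-b_t+r_t. \tag{6}$$

*Proof.* Put $b_t=(R_{\sigma_t}-I)m_t$ and $\xi_t=\rho R_{\sigma_t}P_{i_t}m_{t-1}-b_{t-1}$. The identity
$$R_\sigma=I+\rho\,\mathbb E[R_{\sigma_1}P_{i_1}\mid\sigma_0=\sigma] \tag{7}$$
makes $\xi_t$ a martingale difference. Substituting (1) into $m_t=R_{\sigma_t}m_t-b_t$ gives (5). Applying Lemma 1 to the first term of (5) gives (6). $\square$

These arguments use only that the erasing matrix is a contraction determined by $\sigma_t$, and that the written vector is bounded and Lipschitz in $w$. They therefore also cover the variants in Section 5.

**Lemma 3 (Escape).** *Let $\mu>0$ and let $e$ be a unit vector. Suppose $\sum_{j\in J}\pi_j\langle e,y_j\rangle>0$ for each maximal group $J$ of identical data points.*

*(a) The plain step escapes whenever $\lim\lambda_t$ is small enough. If $e$ is a coordinate vector, AXIOM escapes at small steps.*

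*(b) If the sampler is Markov and every $\langle e,y_j\rangle>0$, the plain step escapes for every schedule.*

*Proof.* (a) Since $\mu>0$, every $w$ has some $h_j(w)\ge1/2$. Hence $\langle e,F(w)\rangle\ge c>0$ for all $w$.

Write $\langle e,w_t-w_{t-1}\rangle=a_t\langle e,m_t\rangle$. For the plain step, $a_t=\lambda_t$. For the Adam step, $\lambda_t/(1+\epsilon)\le a_t\le\lambda_t/\epsilon$, and
$$\hat v_t\ge\beta_2\frac{1-\beta_2^{t-1}}{1-\beta_2^t}\,\hat v_{t-1}\ge\beta_2^2\,\hat v_{t-1}\quad\text{for large }t.$$
So eventually $a_t\le(1+\zeta)a_{t-1}$, with $\zeta=0$ or $\zeta=1/\beta_2-1$ respectively. Setting $A_T=\sum_{t\le T}a_t$, we obtain
$$\sum_{2\le t\le T}|a_t-a_{t-1}|\le2\zeta A_T+O(1). \tag{8}$$

In $\sum a_t\langle e,m_t\rangle$, replace $a_t$ by the predictable weight $a_{t-1}$ and insert (6). There are three errors to bound.

- The replacement error and, after summation by parts, the $b_t$ terms are controlled by (8).
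- The martingale sum is almost surely $o(\Lambda_T)$. This follows from $L^2$ martingale convergence and Kronecker's lemma, since $\sum\lambda_t^2/\Lambda_t^2<\infty$.
- The remainder satisfies $\|r_t\|\le C\lambda^*+o(1)$.

Thus $\langle e,w_T\rangle\ge(c-C\zeta-C\lambda^*-o(1))A_T$. Choose $\lambda^*$ and $1-\beta^*$ small, and use $f(w)\ge\mu\|w\|$.

(b) By (a), we may assume $\lambda_t\to\lambda>0$. Put $H_T=\sum_{t\le T}h_{i_t}(w_{t-1})$. From (1), $\sum_{t\le T}\|m_t\|\le qH_T/(1-\rho)$. Lemma 1 applied to $h$ then gives
$$H_T\ge\tfrac12T\min_j\pi_j-o(T)-C\lambda_1H_T,$$
so $\liminf H_T/T>0$. For a Markov sampler $R_jx_j=y_j$, and (5) has no remainder. Hence
$$\langle e,w_T\rangle=\lambda\sum_{t\le T}\langle e,m_t\rangle+o(T)\ge\lambda qH_T\min_j\langle e,y_j\rangle+o(T).\qquad\square$$

**Lemma 4 (Confinement).** *Use the plain step with a square-summable schedule, and let $\mu>0$. Let $g=\sum_j\pi_js_jf_j$ with all $s_j\ge1$. Suppose that $\langle z,Bz\rangle\ge\kappa\|z\|^2$ for all $z$, with $\kappa>0$, and that*
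$$\sup_w\|F(w)+qB\nabla g(w)\|\le q\kappa\mu/2.$$
*Then $w_t$ is almost surely bounded. If the supremum is zero, $w_t\to\arg\min g$ almost surely.*

*Proof.* The gradient of $g$ is bounded and Lipschitz. With $a_t=\lambda_t\nabla g(w_{t-1})$,
$$g(w_t)-g(w_{t-1})=\langle a_t,m_t\rangle+O(\lambda_t^2).$$
Insert (6). The martingale series is bounded in $L^2$, and the $r_t$ series converges absolutely. The $b_t$ series converges by summation by parts, because $a_t\to0$ and $\sum\|a_{t+1}-a_t\|<\infty$. Therefore
$$Z_T=g(w_T)-\sum_{t\le T}\lambda_t\langle\nabla g,F\rangle(w_{t-1})$$
converges almost surely.

Convexity and $g(w)\ge\mu\|w\|$ give $\|\nabla g(w)\|\ge\mu-g(0)/\|w\|$. So outside a ball,
$$\langle\nabla g,F\rangle\le-q\kappa\|\nabla g\|\big(\|\nabla g\|-\mu/2\big)\le0.$$
Let $s\le T$ be the last visit to that ball, or $0$ if there is none. Then $g(w_T)\le g(w_s)+C\lambda_1+2\sup_t|Z_t|$, which proves boundedness.

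If $F=-qB\nabla g$, convergence of $Z_T$ forces $\sum\lambda_t\|\nabla g(w_{t-1})\|^2<\infty$ and convergence of $g(w_T)$. The gradient tends to zero along a subsequence, so the limit is $\min g$. The minimizer is unique. $\square$

We also need a perturbation bound. If each $x_j$ moves by at most $\delta$ on the sphere, then by (2) each response moves by at most
$$\sum_k\rho^k(2k+1)\delta\le2\delta/(1-\rho)^2. \tag{9}$$

## B Markov Samplers: Proof of Theorem 1

### B.1 The Convergent Case

Here $|\theta|\le1$, since $\theta$ is an eigenvalue of $p$. Put $G=I+\rho(1-\theta)\sum_k\pi_kR_kP_k$. Equation (7) becomes $R_j=G+\rho\theta R_jP_j$, so $R_j=G(I-\rho\theta P_j)^{-1}$. Substituting this into the definition of $G$ gives
$$G\sum_k\pi_k(I-\rho\theta P_k)^{-1}(I-\rho P_k)=I.$$
Each summand is symmetric positive definite, and hence so is $G$. Thus $y_j=Bx_j$ with $B=G/(1-\rho\theta(1-q))\succ0$. Then $F=-qB\nabla f$, and Lemma 4 applies.

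### B.2 The Divergent Case

**Responses of nearly parallel data.** For $\tau\in\mathbb R^n$, take unlabeled activations $\tilde x_j=(\cos\delta\tau_j,\sin\delta\tau_j)$. Given $i_0=j$, let $z_t=\rho^tP_{i_t}\cdots P_{i_1}\tilde x_j$. Summing the recursion $z_t=\rho z_{t-1}-\rho q\langle\tilde x_{i_t},z_{t-1}\rangle\tilde x_{i_t}$ gives
$$(1-\rho)R_j\tilde x_j=\tilde x_j-\rho q\sum_{t\ge1}\mathbb E\big[\langle\tilde x_{i_t},z_{t-1}\rangle\,\tilde x_{i_t}\big].$$
The inner product is bounded by $\rho^{t-1}$. As $\delta\to0$, it tends to $r^{t-1}$, where $r=\rho(1-q)$. By dominated convergence,
$$\frac{1-\rho}{\delta}\langle e_2,R_j\tilde x_j\rangle\to(A\tau)_j,\qquad A=I-\rho q\sum_{t\ge1}r^{t-1}p^t=(I-\rho p)(I-rp)^{-1}. \tag{10}$$
The off-diagonal entries of $A$ are nonpositive, and $A\mathbf 1=\frac{1-\rho}{1-r}\mathbf 1$. So its diagonal entries are positive.

**Some column of $A$ has unequal off-diagonal entries.** Suppose not. Then $A=D+\mathbf 1\nu^\top$ with $D$ diagonal, and the constant row sums force $D$ to be scalar. The matrices $aI+\mathbf 1\nu^\top$ form a unital algebra, which contains the inverses of its invertible elements. Since
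$$A^{-1}=(1-q)I+q(I-\rho p)^{-1},$$
the algebra contains $p$, say $p=\theta I+\mathbf 1\nu^\top$. Stationarity gives $\nu=(1-\theta)\pi$, which is the excluded case.

**Choosing the labels.** Relabel the indices so that $A_{13}>A_{23}$. We also have $A_{33}>0\ge A_{23}$. For small $\varepsilon>0$, the vector $\tau=(-\varepsilon,0,1,0,\dots,0)$ and its image $\phi=A\tau$ satisfy
$$\tau_1<\tau_2<\tau_3,\qquad \phi_2<\min(\phi_1,\phi_3).$$
Adding a constant to $\tau$ adds an arbitrary constant to $\phi$. Choose it so that $\phi_2<0<\min(\phi_1,\phi_3)$ and no $\phi_j$ vanishes. Set $x_j=\operatorname{sign}(\phi_j)\,\tilde x_j$, which leaves $P_j$ unchanged.

For small $\delta$, $\tilde x_2$ is a positive combination of the independent vectors $\tilde x_1,\tilde x_3$. So $x_1,x_2,x_3$ surround the origin and $\mu>0$. By (10), every $\langle e_2,y_j\rangle$ is positive. Lemma 3 completes the proof. $\square$

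## C Random Reshuffling

Unless stated otherwise, constants here and in Appendix D depend only on $\rho$ and $q$.

### C.1 Expansion in Coincidence Patterns

Fix $k$ and put $K=\binom{k+1}2$. Let $\mathcal I$ be the partition of the times $\{0,\dots,k\}$ into epochs. In stationarity, $\mathcal I$ is independent of $i_0$, and it has a single block with probability at least $1-k/n$.

Given $\mathcal I$ and $i_0=j$, the indices $i_1,\dots,i_k$ are independent uniform variables conditioned on having no repeat within a block of $\mathcal I$. This event has probability $D_{\mathcal I}\ge1-K/n$, independent of $j$. By Möbius inversion on partitions (Rota, 1964), its indicator equals
$$\sum_{\mathcal P\text{ refining }\mathcal I}\mathsf m(\mathcal P)\,\mathbb 1\{i\text{ is constant on each block of }\mathcal P\},\qquad \mathsf m(\mathcal P)=\prod_{S\in\mathcal P}(-1)^{|S|-1}(|S|-1)!.$$

Let $\operatorname{rk}\mathcal P=k+1-\#\mathcal P$. Let $U_{\mathcal P}(j)$ be the mean of $P_{i_k}\cdots P_{i_1}x_j$ when the block of $0$ receives index $j$ and the other blocks receive independent uniform indices. Then $\|U_{\mathcal P}(j)\|\le1$, and
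$$\mathbb E[P_{i_k}\cdots P_{i_1}\mid i_0=j]\,x_j=\sum_{\mathcal P}\frac{\mathsf m(\mathcal P)\,\omega(\mathcal P)}{n^{\operatorname{rk}\mathcal P}}\,U_{\mathcal P}(j),\qquad \omega(\mathcal P)=\mathbb E\,\frac{\mathbb 1\{\mathcal P\text{ refines }\mathcal I\}}{D_{\mathcal I}}. \tag{11}$$

For $K\le n/2$, we have $\omega=1+O(K/n)$. The sum of $|\mathsf m(\mathcal P)|$ over partitions of rank $s$ counts the permutations with $k+1-s$ cycles. Each is a product of $s$ transpositions, so that sum is at most $K^s$. The lags with $K>n/2$ contribute $O(\rho^{\sqrt n})$ to (2). Consequently, **keeping only the lags with $K\le n/2$ and the ranks at most $s$ changes $y_j$ by $O(n^{-s-1})$.**

### C.2 The First Order Is Harmless

**Lemma 5.** *There are scalars $s_j\ge1$ and a matrix $B=B_0+O(1/n)$ such that $y_j=s_jBx_j+O(n^{-2})$ for all $j$.*

*Proof.* Keep ranks $0$ and $1$. The partitions in which $0$ is a singleton contribute $B'x_j$, where $B'=B_0+O(1/n)$ does not depend on $j$. Each remaining partition has one pair $\{0,t\}$, and $U_{\mathcal P}(j)=\bar P^{k-t}P_j\bar P^{t-1}x_j$. Summing,
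$$y_j=B'x_j-\frac\rho nB_0P_jB_0x_j+O(n^{-2}).$$
Now $B_0P_jB_0x_j=B_0^2x_j-q\langle x_j,B_0x_j\rangle B_0x_j$. Take $B=B'-\rho B_0^2/n$ and $s_j=1+\rho q\langle x_j,B_0x_j\rangle/n$. $\square$

Thus $F=-qB\nabla g+O(n^{-2})$ with $g=\frac1n\sum_js_jf_j$. Lemma 4 with $\kappa=1/2$ proves the boundedness statement in Theorem 3(a).

### C.3 The Second Order Lifts the Antiprism

Take the data (3) with $\delta=0$. Then $\bar P=\operatorname{diag}(a,a,a')$, where $a=1-3q/8$ and $a'=1-q/4$. For a lower point $x_j$ and a uniform data point $x$,
$$\mathbb E\big[\langle e_3,x\rangle\langle x,x_j\rangle^3\big]=\frac16\cdot\frac14\Big(-1+\frac18+\frac18\Big)=-\frac1{32}. \tag{12}$$

The data are invariant under the $120^\circ$ rotation $O$ about $e_3$. Any averaged product in which no index is pinned to $j$ commutes with $O$. It therefore preserves the horizontal plane, which is the range of $O-I$. The matrix $P_j$ preserves that plane too. Hence $U_{\mathcal P}(j)$ is horizontal in each of these cases:

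- $0$ is a singleton;
- the block of $0$ is the only non-singleton block;
- the non-singleton blocks are $\{0,t\}$ and $\{s,s'\}$, with $t$ outside $[s,s']$.

At rank at most two, only the crossing pairs $0<s<t<s'\le k$ remain. For these, $\mathsf m=1$ and
$$U_{\mathcal P}(j)=\mathbb E\,\bar P^{k-s'}P_x\,\bar P^{s'-t-1}P_j\,\bar P^{t-s-1}P_x\,\bar P^{s-1}x_j,\qquad P_x=I-qxx^\top.$$
Expand the three factors $P_x,P_j,P_x$. A term that takes $I$ from any of them is horizontal, by the same reasoning. By (12), the remaining term gives
$$\langle e_3,U_{\mathcal P}(j)\rangle=\frac{q^3}{32}\,a^{s'-3}\,(a')^{k-s'}.$$
Multiply by $\rho^kn^{-2}(1+O(K/n))$ and sum the geometric series over the four gaps. This proves (4).

For an upper point, $y_j=B_0x_j+O(1/n)$ has height at least $1/2$ when $n$ is large. So all heights are at least $cn^{-2}$. By (9), they remain positive at tilt $\delta=c'n^{-2}$.

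**Overlap.** Let $0<\delta\le1/3$, and let $w=(z,s)$ be a unit vector. If $s\ge0$, some lower point has
$$-\langle x,w\rangle\ge\tfrac12\|z\|\cos\delta+s\sin\delta\ge\sin\delta.$$
If $s\le0$, some upper point has $-\langle x,w\rangle\ge1/(2\sqrt2)\ge\sin\delta$. Thus $\mu\ge\frac16\sin\delta$. Lemma 3(a) with $e=e_3$ completes Theorem 3(a), and proves Theorem 2 for large $n$.

**Fixed $n$ and small $q$.** Return to $\delta=0$ and put $Q_j=x_jx_j^\top$. For $q\rho<1-\rho$, expanding (2) gives the absolutely convergent series
$$(1-\rho)y_j=x_j+\sum_{l\ge1}(-q)^l\sum_{0<t_1<\dots<t_l}\rho^{t_l}\,\mathbb E[Q_{i_{t_l}}\cdots Q_{i_{t_1}}\mid i_0=j]\,x_j.$$
Apply the exact expansion (11) to the times $0,t_1,\dots,t_l$, with $Q$ in place of $P$. For $l\le3$, the three horizontal cases cover every partition except $\{0,t_2\},\{t_1,t_3\}$. Its weight $\omega$ is nonnegative, and is positive when $t_3=3$.

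By (12), a lower response therefore has height $c(\rho,n)q^3+O_\rho(q^4)$, with $c(\rho,n)>0$. Upper responses tend to $x_j/(1-\rho)$ as $q\to0$. So all heights are positive for small $q$. A small tilt and Lemma 3(a) complete Theorem 2. $\square$

### C.4 Mini-Batches

Split each epoch into batches of size $b\mid n$, and replace $P_{i_t}$ and $h_{i_t}x_{i_t}$ in (1) by their batch averages. By multilinearity, the drift is still (2), with $i_t$ a uniform member of batch $t$. These indices are again uniform and distinct within an epoch, which now has $n/b$ steps.

Hence (11) holds with $\omega=1+O(bK/n)$. Equation (4) is unchanged except that its remainder depends on $b$. Theorem 2 therefore holds for $n\ge n_0(\rho,q,b)$. It also holds for sufficiently small $q$ whenever an epoch has at least four batches.

## D Single Shuffling and Fixed Orders

We use the martingale inequality for permutations (Maurey, 1979). If a function $\Phi$ of a uniform permutation of $n$ items changes by at most $L$ under any transposition, then
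$$\Pr(|\Phi-\mathbb E\Phi|\ge u)\le2e^{-u^2/(2nL^2)}. \tag{13}$$
The responses $y_j$ now refer to the realized cyclic order.

### D.1 Boundedness

The law of the $k$ successors of $j$ is within total variation $\binom{k+1}2/n$ of independent uniform draws. Hence $\mathbb Ey_j=B_0x_j+O(1/n)$.

For an index set $J$ and a unit vector $e$, let $\Phi=\frac1n\sum_{j\in J}\langle e,y_j\rangle$. A transposition affects at most $2(k+1)$ cyclic windows of length $k+1$. So (13) holds with $L=4/(n(1-\rho)^2)$.

Affine halfspaces cut at most $(n+1)^{d+1}$ sets $J$ from the data, and the sphere has a $\frac12$-net of size at most $5^d$. By a union bound, with probability at least $1-1/n$ all such $J$ satisfy
$$\Big\|\frac1n\sum_{j\in J}(y_j-B_0x_j)\Big\|\le C\sqrt{\frac{d\log n}{n}}. \tag{14}$$
Each set $\{j:h_j(w)>s\}$ is of this kind. Integrating over $s\in(0,1)$ bounds $\|F+qB_0\nabla f\|$ by $q$ times the right side of (14). Lemma 4 now applies.

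### D.2 Escape

Take $n/4$ copies of each of $(\pm\cos\delta,-\sin\delta)$ and $(\pm1,1)/\sqrt2$. As in C.3, $\mu\ge\frac14\sin\delta$ for $\delta\le1/3$.

First let $\delta=0$, so that $B_0\succeq I$ is diagonal. By (14), the average response of each group tends in probability to $B_0$ times its data point.

Condition on the cyclic sequence of matrices $P_{i_t}$. This fixes the matrix $R_t$ of Lemma 2 at each position $t$. The signs $\varepsilon_t$ of the $n/2$ horizontal samples remain uniformly random, subject to being balanced. With sums taken over horizontal positions, the two horizontal group averages are
$$Y_\pm=\pm V+\frac2n\sum_t\varepsilon_tR_te_1,\qquad V=\frac2n\sum_tR_te_1.$$
Choose a unit vector $e\perp V$ with nonnegative height. Since $V\to B_0e_1$ in probability, $e\to e_2$. With $c_t=\langle e,R_te_1\rangle$,
$$\sum_tc_t=0,\qquad |c_t|\le\frac1{1-\rho},\qquad \langle e,Y_\pm\rangle=\frac2n\sum_t\varepsilon_tc_t.$$

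We claim that $\sum_tc_t^2\ge cn$ with probability tending to one. Suppose a horizontal position $t$ is followed by $\ell$ copies of $x=(1,1)/\sqrt2$. Then $R_t$ is within $2\rho^{\ell+1}/(1-\rho)$ of $(I-\rho P_x)^{-1}$, and
$$\langle e_2,(I-\rho P_x)^{-1}e_1\rangle=\frac12\Big(\frac1{1-\rho(1-q)}-\frac1{1-\rho}\Big)\neq0.$$
For a large fixed $\ell$, and $e$ near $e_2$, such positions have $|c_t|$ bounded below. By (13), their number is $(\frac124^{-\ell}+o(1))n$ in probability. This proves the claim.

For bounded centered $c_t$ with $\sum c_t^2\ge cn$, the finite-population central limit theorem (Erdős & Rényi, 1959) states that $\sum\varepsilon_tc_t/(\sum c_t^2)^{1/2}$ is asymptotically standard normal. So, for a small $c'>0$ and all large $n$, with probability at least $1/3$ all four group averages have inner product at least $c'n^{-1/2}$ with $e$.

By (9), these inner products remain positive at the deterministic tilt $\delta=c''n^{-1/2}$. Lemma 3(a) completes Theorem 3(b).

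### D.3 The Worst Fixed Order

The deterministic three-cycle is not of the form in Theorem 1(a). Take the three points supplied by Theorem 1(b), and list them $n/3$ times in cyclic order. Neither the trajectory nor the overlap depends on $n$. This proves Theorem 3(c). $\square$
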